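# Instance-Optimal Approximate Ranking under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active ranking of $n$ items from noisy pairwise comparisons, and ask how much it helps to know the comparison probabilities. The benchmark is an oracle that is given the entire comparison matrix and lacks only the labels of the items. We present one algorithm that knows nothing about the matrix and, using $B$ comparisons, satisfies

$$\sqrt{\text{expected loss}}\;\le\;\sqrt{\text{oracle's expected loss with }T\text{ comparisons}}+\widetilde O\big(\sqrt{\Lambda nT/B}\big)$$

on every strongly stochastically transitive matrix. Here $\Lambda$ is the loss from exchanging the best and worst items. The result covers every additive rank loss that obeys the rearrangement inequality, including top-$k$ Hamming error, Spearman's footrule and rho, and discounted cumulative gain. For top-$k$ selection with $h$ mistakes, it gives a competitive ratio of order $n/(h+1)$, which we prove optimal up to logarithmic factors. Thus knowing the matrix can save a factor of $n$ in exact ranking, but saves only logarithmic factors once a small constant fraction of mistakes is allowed.

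## 1 Introduction

Surveys, tournaments and evaluations of learning systems often rank many items from noisy comparisons of pairs. The pairs can be chosen adaptively, and a nearly correct ranking is usually enough. A basic question is whether a good model of the comparison probabilities reduces the number of comparisons needed.

Heckel, Simchowitz, Ramchandran and Wainwright [1] studied this question for selecting the top $k$ items with at most $h$ mistakes. Their Hamming-LUCB algorithm counts wins against random opponents. After rescaling $h$, they show that it is nearly optimal in regular parametric models whose probabilities stay away from zero and one. They also exhibit instances on which guessing does far better. They close by asking for optimal adaptation on such instances, for other notions of approximation, and for guarantees under a fixed budget.

We address these questions together for all matrices satisfying strong stochastic transitivity (SST). This nonparametric class contains every parametric model considered in [1]. Our competitor is an oracle that knows the matrix up to relabeling. Any method that exploits a model, and any guessing strategy, is available to this oracle.

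**Contributions:** Our main result, Theorem 1, is the inequality in the abstract. Its leading constant is one, and it needs no bound on the probabilities. Moreover, a single output ranking can be nearly optimal for all losses at once, even though the oracle may be redesigned for each loss. Theorem 2 gives a version with a stopping rule. It also identifies what governs the sample complexity under SST: the largest entrywise distance between two rows, rather than the gap between their averages. Theorem 3 shows that, for Hamming error, the remainder in Theorem 1 and the ratio in Theorem 2 are optimal up to logarithmic factors.

**Motivation for shared witnesses:** Suppose that $n/2$ items behave identically against all opponents but one. Against this *witness*, the better half of them win with probability larger by a tiny amount $u$. Their average winning probabilities differ by about $u/n$, so counting wins takes on the order of $n^3/u^2$ comparisons to separate the halves. Searching for the witness afresh for each item takes $n^2/u^2$. An oracle that can locate the witness needs only $n/u^2$.

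We can match the oracle by drawing a few items, comparing them to everyone, and reusing the witness that they reveal. In a general SST matrix, however, different parts of the ranking need different witnesses. Some witnesses serve very few items, and the oracle can profit from differences too faint to certify. Our analysis shows that the idea survives these difficulties when it is applied at every scale.

**Related works:** The question of whether parametric assumptions help in active ranking was studied for exact ranking in [2]. Benchmarks that know the instance up to relabeling also appear in distribution learning [3]. Chen, Gopi, Mao and Schneider [4] show that the competitive ratio of *passive*, exact top-$k$ selection under SST is $\sqrt n$ up to logarithmic factors. Chen, Li and Mao [5] obtain a nearly instance-optimal active algorithm for exact selection in the Bradley–Terry–Luce (BTL) model. Goldberger and Rudi [6] obtain sharp constants for top-$k$ identification as the error probability vanishes. The papers [7, 8] work under SST and measure accuracy or difficulty by head-to-head winning probabilities.

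Informative opponents are exploited by Jamieson et al. [9] and by Saad, Verzelen and Carpentier [10]. The latter is the closest algorithmic work. It orders two entrywise comparable rows with $\widetilde O(n/\|M_a-M_b\|_2^2)$ samples, and repeats this search for each pair that it compares. We borrow the device of trying many tradeoffs between breadth and precision, but share witnesses among items.

Our bound on the oracle builds on the duplication argument in [1], which draws on [11, 12]. Our analysis of guessing follows Shepp's use of the FKG inequality for linear extensions [13].

## 2 Problem formulation and background

### 2.1 Pairwise probabilities and stochastic transitivity

There are $n\ge2$ items. Item $a$ beats item $b$ with probability $M_{ab}\in[0,1]$, independently across comparisons, where $M_{ab}+M_{ba}=1$ and $M_{aa}=1/2$. An *SST instance* is such a matrix together with a ranking $\pi$ for which

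$$M_{\pi(1)j}\ge M_{\pi(2)j}\ge\dots\ge M_{\pi(n)j}\qquad\text{for every }j\in[n].$$

This ranking sorts the items by their Borda scores, as in [1]. We measure the distance between items by

$$D(a,b):=\max_{j\in[n]}|\theta_{aj}-\theta_{bj}|,\qquad \theta_{aj}:=\arcsin\sqrt{M_{aj}}.$$

The arcsine scale makes estimation error independent of how close a probability is to zero or one.

### 2.2 Notions of approximation

Let $S_m$ be the set of the first $m$ items of $\pi$, and let $\widehat S_k$ be the set of the first $k$ items of the output ranking. For $k,m\in[n-1]$, define

$$L_{k,m}:=\min\{k,m\}-|\widehat S_k\cap S_m|.$$

We consider all losses of the form

$$L=\sum_{k,m}\lambda_{k,m}L_{k,m},\qquad \lambda_{k,m}\ge0,\qquad \Lambda:=\sum_{k,m}\lambda_{k,m}>0. \tag{1}$$

Exchanging the best and worst items costs exactly $\Lambda$, and $L\le\Lambda n$ always.

To see what this class contains, charge $f(i,p)-f(i,i)$ for placing the $i$-th best item in position $p$. Summation by parts expresses the total charge in the form (1), with

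$$\lambda_{k,m}=f(m,k+1)+f(m+1,k)-f(m,k)-f(m+1,k+1).$$

These coefficients are nonnegative exactly when correcting an inverted pair never increases the charge. Examples are:

- the top-$k$ Hamming error $L_{k,k}$, where $L_{k,k}\le h$ is the accuracy requirement of [1];
- the error $L_{k,m}$ in selecting any $k$ of the best $m\ge k$ items;
- Spearman's footrule and rho, with $f(i,p)=|i-p|$ and $(i-p)^2$;
- the regret in discounted cumulative gain, with $f(i,p)=-g_id_p$ for nonincreasing $g$ and $d$.

### 2.3 The active ranking problem and the oracle

An active algorithm chooses pairs based on earlier outcomes and then returns a ranking. An *oracle algorithm* may in addition depend on the loss and on the sorted matrix $(M_{\pi(i)\pi(j)})_{i,j}$. It receives the items under uniformly random labels, and it need not perform well on any other matrix. Let $\mathrm{OPT}_T$ be the infimum of $\mathbb E[L]$ over oracle algorithms that make at most $T$ comparisons in expectation.

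Some restriction such as SST is needed to compete with this benchmark. In an unrestricted matrix, the oracle may recognize every item by its row while all Borda scores are arbitrarily close.

We write $c,C$ for positive universal constants, whose values may change from line to line.

## 3 Witness ranking: Algorithm and analysis

### 3.1 The witness ranking algorithm

The algorithm takes a resolution $t>0$, a confidence parameter $\delta\in(0,1)$, and a probability vector $\omega$ on $[\bar n]$, where $\bar n$ is the least power of two with $\bar n\ge n$. The weight $\omega_m$ expresses the importance of the *cutoff* between ranks $m$ and $m+1$. A *dyadic interval* is a set $K=\{(i-1)2^p+1,\dots,i2^p\}\subseteq[\bar n]$, and $\omega(K)$ is its total weight. Put

$$\ell:=\lceil C\log(n/\delta)\rceil,\qquad R:=(\lfloor\log_2n\rfloor+1)(\lfloor\log_{8/7}n\rfloor+1).$$

To *scan item $j$ at precision $\rho$*, compare every other item to $j$ afresh $\lceil\ell/\rho^2\rceil$ times. Let $\widehat\theta_{aj}$ be the arcsine of the square root of the fraction won by $a$, and set $\widehat\theta_{jj}=\pi/4$. The scan also estimates row $j$, through $\widehat\theta_{ja}=\pi/2-\widehat\theta_{aj}$.

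Let $x^{(1)}\ge\dots\ge x^{(n)}$ be the sorted values of $(\widehat\theta_{aj})_{a\in[n]}$. Each scan is used as follows.

- It *certifies* $a$ above $b$ if $\widehat\theta_{aj}-\widehat\theta_{bj}>2\rho$.
- For each cutoff $m\in[n-1]$, it adds $a$ to a set $U_m$ if $\widehat\theta_{aj}>x^{(m+1)}+4\rho$, and to a set $Z_m$ if $\widehat\theta_{aj}<x^{(m)}-4\rho$.

The sets $U_m$ and $Z_m$ are initially empty. The items in $A_m:=[n]\setminus(U_m\cup Z_m)$ are *undecided* at cutoff $m$.

**Algorithm 1 (Witness ranking).** Perform steps 1 and 2 for $R$ rounds, and then perform step 3.

1. For every dyadic interval $K$, form the pool
$$V_K:=\bigcup\{A_m:\ m\in K\cap[n-1],\ |A_m|\le|K|\}.$$
2. For every $K$ with $V_K\neq\emptyset$, and every $s\in\{1,2,4,\dots\}$ with $s\le\min\{|K|,t\omega(K)\}$, set $\rho=\sqrt{s/(t\omega(K))}$ and repeat the following $288s\ell$ times.
   - Draw $a,b$ independently and uniformly from $V_K$, and scan both at precision $\rho$.
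   - Using these two scans, choose a witness $j$ maximizing $\widehat\theta_{aj}-\widehat\theta_{bj}$. Scan $j$ at precision $\rho$.
3. Return a uniformly random ranking among those that respect all certified relations. If there is none, return any ranking.

Step 3 can be carried out in polynomial expected time [14].

A scan makes at most $2n\ell/\rho^2$ comparisons, so each pair $(K,s)$ costs at most $1728\,n\ell^2t\,\omega(K)$ per round. The weights of the dyadic intervals of any one length sum to one. Summing over lengths, values of $s$ and rounds shows that the algorithm always makes at most

$$C\,n\,t\,\ell^2\log^4n \tag{2}$$

comparisons. Running it *with budget $B$* means taking $\delta=1/B$ and choosing $t$ so that (2) equals $B$.

### 3.2 Guarantees and optimality of the algorithm

**Theorem 1.** *Run Algorithm 1 with budget $B\ge n$. The following hold for every SST instance and every $T\ge1$.*

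*(a) Given a loss of the form (1), take $\omega_m=\Lambda^{-1}\sum_k\lambda_{k,m}$. Then*

$$\sqrt{\mathbb E[L]}\le\sqrt{\mathrm{OPT}_T}+C\log^4(B)\sqrt{\frac{\Lambda nT}{B}}.$$

*(b) Take $\omega$ uniform on $[\bar n]$. Then, for all losses of the form (1) simultaneously,*

$$\mathbb E[L]\le\mathrm{OPT}_T+C\log^4(B)\,\Lambda n\sqrt{\frac TB}.$$

Suppose that the oracle attains expected Hamming error $h>0$ with $T$ comparisons, and let $\eta\in(0,1]$. By part (a), the algorithm attains $(1+\eta)h$ with a budget of $n+nT/(\eta^2h)$, up to logarithmic factors. By part (b), a budget of $n+T/\varepsilon^2$, again up to logarithmic factors, yields one ranking whose expected top-$k$ error is within $\varepsilon n$ of the oracle's for every $k$.

We next turn to the fixed-confidence setting of [1]. Fix $k$ and an integer $h\ge0$ with $3h<\min\{k,n-k\}$. Let $T_h$ be the infimum of the expected number of comparisons over oracle algorithms with $\mathbb P[L_{k,k}\le h]\ge0.9$, and put

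$$D_h:=D\big(\pi(k-h),\pi(k+1+h)\big).$$

The *stopping version* runs Algorithm 1 afresh for $i=1,2,\dots$, with $\omega_k=1$, $t=2^i$ and confidence parameter $\delta/(2i^2)$. It returns $\widehat S_k$ after the first run in which

$$\min\{k-|U_k|,\ n-k-|Z_k|\}\le3h.$$

**Theorem 2.** *On every SST instance, $T_h\ge c(h+1)/D_{3h}^2$. With probability at least $1-\delta$, the stopping version returns no set with more than $3h$ mistakes, and makes at most*

$$\widetilde O\Big(\frac n{h+1}\,\min\Big\{T_h,\ \frac n{D_h^2}\Big\}\Big)$$

*comparisons. Here $\widetilde O$ hides powers of $\log(n/\delta)$ and factors doubly logarithmic in the bound.*

When $h$ is a constant fraction of $n$, the sample complexity of each instance is therefore $n/D_h^2$, up to logarithmic factors and rescaling of $h$. In the example of the introduction this is $n/u^2$, a factor $n^2$ below the bound for Hamming-LUCB.

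For smaller $h$, the factor $n/(h+1)$ is unavoidable.

**Theorem 3.** *Let $1\le w\le\min\{k,n-k,n/4\}$ be an integer, let $\eta\in(0,1/2)$, and let $T\ge Cn^3\log(n/\eta)$. There is a finite family of SST instances, with all probabilities in $[1/5,4/5]$, that has two properties.*

*(a) On each member, $\mathrm{OPT}_T\le\eta w$ for the loss $L_{k,k}$.*

*(b) Every algorithm that makes at most $c\,nT/(w\log(1/\eta))$ comparisons has $\mathbb P[L_{k,k}\ge w/4]\ge1/4$ on some member.*

With $\eta=1/64$, this gives $\sqrt{\mathbb E[L_{k,k}]}-\sqrt{\mathrm{OPT}_T}\ge\sqrt w/8$ for a budget $B$ of order $nT/w$. This matches the remainder in Theorem 1(a) throughout the range of $w$.

For fixed confidence, take any fixed integer $q\ge1$, and set $w=4(qh+1)$ and $\eta=1/(40q)$. Markov's inequality gives $T_h\le T$ on the family. Hence, whenever this $w$ is admissible, an overhead of order $n/(h+1)$ is necessary even for algorithms that are allowed $qh$ mistakes.

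### 3.3 Parametric models

A parametric model has $M_{ab}=\Phi(v_a-v_b)$ for an increasing link $\Phi$ with $\Phi(x)+\Phi(-x)=1$. The BTL and Thurstone models are examples. Every such matrix is SST, and every algorithm designed for the model is an oracle algorithm.

Theorem 2 thus shows that, at tolerance $h=\varepsilon n$, a parametric assumption saves at most a factor $\widetilde O(1/\varepsilon)$ over assuming SST alone, up to tripling $h$. The corresponding conclusion in [1] applies to all $h$, but weakens as the probabilities approach zero or one, or as the derivative of $\Phi$ becomes uneven. The conclusion here has neither dependence.

### 3.4 Random guessing

Suppose that $n_1$ items above the cutoff $k$ and $n_2$ items below it remain undecided. An arbitrary completion can make $\min\{n_1,n_2\}$ mistakes. A blind guess makes $n_1n_2/(n_1+n_2)$ on average, which can be half as many. Guessing is therefore essential for the leading constant in Theorem 1.

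The undecided sets of different cutoffs overlap, so they cannot be shuffled separately. Step 3 resolves this difficulty: Lemma 3 shows that one random completion is as good as a blind guess at every cutoff.

## 4 Proofs

We index the items so that $\pi$ is the identity. By SST,

$$D(a',b')\ge D(a,b)\qquad\text{whenever }a'\le a\le b\le b'. \tag{3}$$

### 4.1 Proof of Theorem 1

We show that the undecided items at each cutoff become close in the distance $D$. The algorithm does at least as well as guessing among them, and the oracle cannot do much better. The four lemmas below are proved at the end of this subsection.

Call a scan *accurate* if all its estimates are within its precision of their true values.

**Lemma 1.** *With probability at least $1-\delta/2$, all scans are accurate. As long as all scans so far are accurate, the following hold.*

*(i) If $a$ is certified above $b$, then $a<b$.*

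*(ii) Each item of $U_m$ is certified above every $b>m$, and each item of $Z_m$ is certified below every $a\le m$. In particular, $U_m\subseteq[m]$ and $Z_m\cap[m]=\emptyset$.*

*(iii) Every pool satisfies $|V_K|\le3|K|$.*

*(iv) Suppose that step 2 draws $a<b$ with $D(a,b)>16\rho$. Once the witness is scanned, every cutoff $m$ has $\{1,\dots,a\}\subseteq U_m$ or $\{b,\dots,n\}\subseteq Z_m$.*

**Lemma 2.** *With probability at least $1-\delta$, all scans are accurate and the following holds for every cutoff $m$ with $\omega_m>0$. At some time, the set $A=A_m$ is empty, or there are an item $z$ and a dyadic interval $K\ni m$ such that*

$$|A|\le|K|\le3|A|,\qquad Q:=\sum_{a\in A}D(a,z)^2\le\frac{C|K|\log n}{t\,\omega(K)}. \tag{4}$$

**Lemma 3.** *Suppose that all scans are accurate, and take the sets $U_m,A_m,Z_m$ at any one time. Let $r_{k,m}$ be the expected value of $L_{k,m}$ for a ranking that lists $U_m$, then $A_m$ in uniformly random order, and then $Z_m$. Conditionally on all scans, the output of Algorithm 1 satisfies $\mathbb E[L_{k,m}]\le r_{k,m}$.*

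Now fix an oracle algorithm with expected cost at most $T$, and regard the random relabeling as part of it. Let $N_a$ be its expected number of comparisons involving item $a$, so that $\sum_aN_a\le2T$. For a given $k$, let $p_a$ be the probability that it places $a$ among the first $k$ positions.

**Lemma 4.** *For all items $a,b$,*

$$\big|\sqrt{p_a}-\sqrt{p_b}\big|\le6D(a,b)\sqrt{N_b}.$$

*The same bound holds with $1-p_a$ and $1-p_b$ in place of $p_a$ and $p_b$.*

Only $N_b$ appears in this bound. A single rarely compared item therefore constrains how the oracle treats all items close to it.

Condition on scans for which the conclusion of Lemma 2 holds. Fix $m$ with $\omega_m>0$, and take $A,K,z$ from that lemma. Let $r_{k,m}$ refer to this set $A$, and let $e_{k,m}$ be the oracle's expected value of $L_{k,m}$. Write $N(K)$ for the sum of $N_a$ over all items $a$ whose rank is within $|K|$ of the interval $K$. For a sufficiently large constant $C$, define

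$$g_m^2:=\frac{C\,N(K)\log n}{t\,\omega(K)},$$

with $g_m=0$ if $A$ is empty. We claim that

$$\sqrt{r_{k,m}}\le\sqrt{e_{k,m}}+3g_m\qquad\text{for every }k. \tag{5}$$

Let $X=A\cap[m]$ and $Y=A\setminus[m]$ have sizes $n_1$ and $n_2$, and put $\nu=\min\{n_1,n_2\}$. If $\nu=0$, then $r_{k,m}=0$. So assume that $\nu\ge1$.

**Step 1: The oracle treats $X$ and $Y$ alike.** If $n_2\ge n_1$, consider the $\lceil n_2/2\rceil$ items immediately below the cutoff. Otherwise, consider the $\lceil n_1/2\rceil$ items immediately above it. There are at least $|A|/4\ge|K|/12$ of them, and all are counted in $N(K)$. One of them, say $b$, therefore has

$$N_b\le12N(K)/|K|.$$

At least $\nu/2$ members of $A$ are at most $b$, and at least $\nu/2$ are at least $b$. By (3), all members of one of these two groups are at distance at least $D(b,z)$ from $z$. Hence $D(b,z)^2\le2Q/\nu$. By the triangle inequality, the root mean square of $D(a,b)$ over $a\in X$ is at most $(1+\sqrt2)\sqrt{Q/\nu}$, and the same holds over $Y$.

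Let $\bar p_1$ and $\bar p_2$ be the averages of $p_a$ over $X$ and $Y$. Lemma 4 and Minkowski's inequality place both $\sqrt{\bar p_1}$ and $\sqrt{\bar p_2}$ within $15\sqrt{N_bQ/\nu}$ of $\sqrt{p_b}$. With (4), this yields

$$\big|\sqrt{\bar p_1}-\sqrt{\bar p_2}\big|\le30\sqrt{N_bQ/\nu}\le g_m/\sqrt\nu. \tag{6}$$

**Step 2: Proof of (5).** Abbreviate $r=r_{k,m}$, $e=e_{k,m}$ and $g=g_m$. First suppose that $k\le m$. Let $\kappa=k-(m-n_1)$ be the number of the first $k$ positions that remain after listing $U_m$. If $\kappa\le0$, then $r=0$. Otherwise, with $\alpha=\kappa/(n_1+n_2)$,

$$r=n_2\alpha=\kappa-n_1\alpha.$$

Since $e=\sum_{a>m}p_a=k-\sum_{a\le m}p_a$, we also have

$$e\ge n_2\bar p_2\qquad\text{and}\qquad e\ge\kappa-n_1\bar p_1.$$

We may assume that $e<r$, which forces $\bar p_2<\alpha<\bar p_1$. By (6), both $\sqrt{\bar p_1}$ and $\sqrt{\bar p_2}$ are then within $g/\sqrt\nu$ of $\sqrt\alpha$.

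If $n_2\le n_1$, it follows that $\sqrt e\ge\sqrt{n_2\bar p_2}\ge\sqrt r-g$. If $n_1<n_2$, then $n_1\alpha\le r$, and so

$$e\ge\kappa-n_1\big(\sqrt\alpha+g/\sqrt{n_1}\big)^2\ge r-2g\sqrt r-g^2.$$

In this case $(\sqrt r-g)^2\le e+2g^2$, which also gives (5).

For $k>m$, the loss $L_{k,m}$ counts the members of $[m]$ in the last $n-k$ positions. The same argument applies with the order reversed and $1-p_a$ in place of $p_a$.

**Step 3: Summing over cutoffs.** For part (a), group the cutoffs by their interval $K$. The cutoffs assigned to $K$ lie in $K$, so their total weight is at most $\omega(K)$. Each item is counted in $N(K)$ for at most three dyadic intervals of each length. Therefore

$$\sum_{m:\,\omega_m>0}\omega_mg_m^2\le\frac{C\log n}{t}\sum_KN(K)\le\frac{CT\log^2n}{t}.$$

Lemma 3, inequality (5) and Minkowski's inequality with weights $\lambda_{k,m}$ now give

$$\sqrt{\mathbb E[L\mid\text{scans}]}\le\Big(\sum_{k,m}\lambda_{k,m}e_{k,m}\Big)^{1/2}+C\log n\sqrt{\Lambda T/t}.$$

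The event that Lemma 2 fails adds at most $\delta\Lambda n=\Lambda n/B$ to $\mathbb E[L]$. By (2), $1/t\le Cn\log^6(B)/B$. Taking the infimum over oracle algorithms proves part (a).

For part (b), we have $\omega(K)\ge|K|/(2n)$, $N(K)\le2T$ and $r_{k,m}\le|A|\le|K|$. Thus (5) implies

$$r_{k,m}-e_{k,m}\le6g_m\sqrt{r_{k,m}}\le C\sqrt{nT\log(n)/t}.$$

Sum with weights $\lambda_{k,m}$, and treat the failure event as before. The algorithm did not depend on the loss or on the oracle, so part (b) follows. ∎

#### 4.1.1 Proof of Lemma 1

Bernoulli distributions with means $\sin^2\theta$ and $\sin^2\theta'$ have Hellinger affinity $\cos(\theta-\theta')$. By Jensen's inequality, their Kullback–Leibler divergence is at least $-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2$. The Chernoff bound therefore shows that an estimate errs by more than $\rho$ with conditional probability at most $2e^{-\ell}$. There are at most $Cn\ell\log^3n$ scans, each with $n$ estimates. A union bound proves the first assertion.

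In an accurate scan of $j$, SST gives $|x^{(m)}-\theta_{mj}|\le\rho$ for every $m$.

(i) Certification implies $\theta_{aj}>\theta_{bj}$, and hence $a<b$.

(ii) For $b>m$, we have $\widehat\theta_{bj}\le\theta_{m+1,j}+\rho\le x^{(m+1)}+2\rho$. So the scan that adds $a$ to $U_m$ also certifies $a$ above $b$. The argument for $Z_m$ is symmetric.

(iii) Let $m'\le m''$ be the extreme cutoffs contributing to $V_K$, and let $a\in A_m$ with $m'\le m\le m''$. By definition, $U_{m'}\subseteq U_m$ and $Z_{m''}\subseteq Z_m$. If $a\le m'$, then $a\notin U_{m'}$, and $a\notin Z_{m'}$ by (ii), so $a\in A_{m'}$. Similarly, $a>m''$ implies $a\in A_{m''}$. Hence

$$V_K\subseteq A_{m'}\cup A_{m''}\cup\{m'+1,\dots,m''\},$$

and each of these three sets has size at most $|K|$.

(iv) The chosen witness satisfies $\theta_{aj}-\theta_{bj}\ge D(a,b)-4\rho>12\rho$. Since $\theta_{mj}\ge\theta_{m+1,j}$, either $\theta_{aj}-\theta_{m+1,j}>6\rho$ or $\theta_{mj}-\theta_{bj}>6\rho$. In the first case, every $a'\le a$ has $\widehat\theta_{a'j}>\theta_{m+1,j}+5\rho\ge x^{(m+1)}+4\rho$. The second case is symmetric. ∎

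#### 4.1.2 Proof of Lemma 2

Fix $m$, and let $A$ denote the value of $A_m$ between rounds. This set only shrinks. Divide the rounds into phases. A phase begins with a nonempty set $A^0$ of size $\mu$, and ends as soon as $|A|\le7\mu/8$.

Let $K$ be the dyadic interval containing $m$ with $\mu\le|K|<2\mu$. During the phase, $A\subseteq V_K$ and $|A|\le|K|\le3|A|$.

Let $z$ be a median item of $A^0$. Let $G$ consist of the first $\lceil\mu/4\rceil$ members of $A^0$ that are at least $z$. We use two properties of $G$:

- During the phase, $|G\cap A|\ge\mu/8\ge|K|/16$.
- For each $b\in G$, more than $\mu/4$ members of $A^0$ are at least $b$.

For $a\in A$, let $i(a)=|\{a'\in A:a'\le a\}|$. Call $a\in A$ an *upper outlier* if $a<z$ and

$$D(a,z)^2>\frac{512\,|K|}{i(a)\,t\,\omega(K)}. \tag{7}$$

Define lower outliers symmetrically, counting from the other end of $A$. As $A$ shrinks, $i(a)$ cannot increase, so no new outliers arise within a phase.

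Suppose that a round starts with an upper outlier. Let $a^*$ be the last one in the true order, and put $i=i(a^*)$. Let $s$ be the power of two with $|K|/i\le s<2|K|/i$. Then $1\le s\le|K|$. By (7), the associated precision satisfies $16\rho<D(a^*,z)\le\pi/2$. In particular $\rho<1$, so step 2 uses this value of $s$.

Call a draw $(a,b)$ for the pair $(K,s)$ *useful* if $a\in A$, $i/2\le i(a)\le i$ and $b\in G\cap A$. If all scans of earlier rounds were accurate, Lemma 1(iii) shows that each draw is useful with probability at least

$$\frac{(i/2)(|K|/16)}{9|K|^2}\ge\frac1{288s}.$$

The conditional probability that none is useful is thus at most $e^{-\ell}$. Take a union bound over cutoffs, rounds and the two kinds of outlier. With probability at least $1-\delta$, all scans are accurate and a useful draw occurs in every such situation. We work on this event.

A useful draw has $a\le a^*<z\le b$, so $D(a,b)>16\rho$ by (3). Lemma 1(iv) leaves two possibilities.

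- All of $b,\dots,n$ become decided. Then more than a quarter of $A^0$ is decided, and the phase ends.
- All of $1,\dots,a$ become decided. Then at most $i/2$ undecided items remain at or before $a^*$.

So each round ends the phase, removes all upper outliers, or halves the value of $i$ at the last upper outlier. The same happens simultaneously for lower outliers. After $\lfloor\log_2n\rfloor+1$ rounds, either the phase has ended or there are no outliers. In the latter case, summing the reverse of (7) on both sides of $z$ gives

$$Q\le\frac{1024\,|K|(1+\log n)}{t\,\omega(K)},$$

which is (4). If this case never occurs, then after at most $\lfloor\log_{8/7}n\rfloor+1$ phases the set $A$ is empty. Either outcome is reached within $R$ rounds. ∎

#### 4.1.3 Proof of Lemma 3

We use the following case of the FKG inequality [15]: under the uniform distribution on a finite distributive lattice, an increasing function and a decreasing function have nonpositive covariance.

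By Lemma 1(i), rankings that respect the certified relations exist. Condition on the relative order of the output within $[m]$, and on its relative order within $[n]\setminus[m]$. The output is then determined by integers

$$0\le y_1\le\dots\le y_m\le n-m,$$

where $y_i$ counts the items outside $[m]$ that precede the $i$-th listed member of $[m]$. The vector $y$ is uniform on the set $\mathcal Y$ of vectors that respect the certified relations between the two groups. By Lemma 1(i), each such relation puts the member of $[m]$ first. Hence $\mathcal Y$ is closed downward in the coordinatewise order.

Let $n_1=|A_m\cap[m]|$ and $n_2=|A_m\setminus[m]|$. By Lemma 1(ii), $\mathcal Y$ is contained in the set $\mathcal Y_0$ of such vectors with $y_i=0$ for $i\le m-n_1$ and with $y_m\le n_2$. The set $\mathcal Y_0$ is a distributive lattice under coordinatewise minimum and maximum. Its uniform distribution is the law of $y$ for the ranking that defines $r_{k,m}$.

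Finally,

$$L_{k,m}=\min\{k,m\}-|\{i:i+y_i\le k\}|$$

is increasing in $y$, while the indicator of $\mathcal Y$ is decreasing on $\mathcal Y_0$. By the FKG inequality, the average of $L_{k,m}$ over $\mathcal Y$ is at most its average over $\mathcal Y_0$, which is $r_{k,m}$. ∎

#### 4.1.4 Proof of Lemma 4

Let $a\ne b$ and $d=D(a,b)$. Form $M'$ by making $b$ a copy of $a$: set $M'_{bj}=M_{aj}$ and $M'_{jb}=M_{ja}$ for all $j\ne b$, and leave the other entries unchanged. Only comparisons involving $b$ are affected, each by at most $d$ on the arcsine scale. The matrix $M'$ is invariant under exchanging $a$ and $b$.

Let $P$ and $P'$ give the probabilities of the oracle's transcripts under $M$ and $M'$. We need a chain rule for the Hellinger distance, in the spirit of [16], and we give a direct proof.

Let $W=P/(P+P')$, evaluated at the transcript so far. Initially $W=1/2$, and only the outcomes of comparisons change it. Suppose that the next outcome has law $f$ under $M$ and law $f'$ under $M'$. If $W=1$, it stays there. Otherwise, its expected increment under $P$ is

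$$W(1-W)^2\sum_x\frac{(f(x)-f'(x))^2}{Wf(x)+(1-W)f'(x)}\le\sum_x\frac{(f(x)-f'(x))^2}{f(x)+f'(x)}\le2\sum_x\Big(\sqrt{f(x)}-\sqrt{f'(x)}\Big)^2.$$

Here terms with $f(x)=f'(x)=0$ are omitted, and the first inequality uses $Wf+(1-W)f'\ge W(1-W)(f+f')$. The right side is at most $4(1-\cos d)\le2d^2$ for a comparison involving $b$, and is zero otherwise.

Summing the increments and using bounded convergence gives $\mathbb E_P[W]\le\frac12+2d^2N_b$ at termination. With sums over terminated transcripts, it follows that

$$\sum\sqrt{PP'}\ge\sum\frac{2PP'}{P+P'}=2\,\mathbb E_P[1-W]\ge1-4d^2N_b.$$

Thus $\sum(\sqrt P-\sqrt{P'})^2\le8d^2N_b$. By Minkowski's inequality, every set $E$ of terminated transcripts satisfies

$$\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le d\sqrt{8N_b}.$$

Because of the random relabeling, the events that $a$ and that $b$ is placed among the first $k$ positions have equal probability under $P'$. Applying the last display to both events proves the lemma, since $2\sqrt8<6$. The same argument applies to the last $n-k$ positions. ∎

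### 4.2 Proof of Theorem 2

Consider an oracle algorithm with $\mathbb P[L_{k,k}\le h]\ge0.9$ and finite expected cost $T$. The average of $p_a$ over any set of more than $3h$ items of $[k]$ is at least $0.9\cdot\frac23=0.6$. Likewise, its average over any set of more than $3h$ items outside $[k]$ is at most $0.4$. Note that $\sqrt{0.6}-\sqrt{0.4}>0.14$.

**Lower bound.** The window $\{k-3h,\dots,k+1+3h\}$ contains items $a,a'$ with $p_a\ge0.6$ and $p_{a'}\le0.4$. For every $b$ in this window, Lemma 4 and (3) give $0.14\le12D_{3h}\sqrt{N_b}$. Summing $N_b$ over the window gives $T\ge c(h+1)/D_{3h}^2$.

**Upper bound.** With probability at least $1-\delta$, the conclusion of Lemma 2 holds in all runs. On this event, Lemma 1(ii) shows that $\widehat S_k$ contains $U_k$ and avoids $Z_k$. Its error is therefore at most $\min\{k-|U_k|,\,n-k-|Z_k|\}$, which is at most $3h$ on stopping.

Consider a run that does not stop. The set $A$ given by Lemma 2 for $m=k$ then has $\nu\ge3h+1$, and $\omega(K)=1$. For any oracle algorithm as above, (6) gives

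$$0.14^2\,\nu\le g_k^2\le CT\log(n)/t.$$

Hence $t\le CT_h\log(n)/(h+1)$.

Moreover, $A$ contains $h+1$ items that are at most $k-h$, and $h+1$ items that are at least $k+1+h$. Match them in pairs. Each pair $(a,b)$ has $D(a,z)^2+D(b,z)^2\ge D_h^2/2$, so (4) gives

$$(h+1)D_h^2/2\le Q\le Cn\log(n)/t.$$

Thus a run stops as soon as

$$t>\frac{C\log n}{h+1}\min\Big\{T_h,\ \frac n{D_h^2}\Big\}.$$

The right side is bounded below by a positive constant, by the lower bound on $T_h$ and because $D\le\pi/2$. Summing (2) over the doubling values of $t$ completes the proof. ∎

### 4.3 Proof of Theorem 3

Let $I=\{k-w+1,\dots,k+w\}$. Put $v_a=-a$ for $a\notin I$ and $v_a=-k$ for $a\in I$, and define

$$M^0_{ab}=\frac12+\frac{v_a-v_b}{4n},\qquad u^2=\frac{C_0\,w\log(1/\eta)}{T},$$

where $C_0$ is a large constant. The assumption on $T$ ensures that $u\le1/(20n)$.

For a set $J\subset I$ of size $w$ and an item $j\notin I$, obtain $M^{J,j}$ from $M^0$ by adding $u$ to the entries $(a,j)$ and subtracting $u$ from the entries $(j,a)$, for all $a\in J$. All entries lie in $[1/5,4/5]$. Distinct rows of $M^0$ differ by at least $1/(4n)>u$ in every column. So $M^{J,j}$ is SST for the ranking that puts $J$ ahead of $I\setminus J$ and keeps all other items in place. Its top-$k$ set is $[k-w]\cup J$.

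**Part (a).** The oracle knows the rank of $j$. It first compares each item to $\lfloor T/(2n)\rfloor$ uniformly random opponents. The Borda scores of two items that are not both in $I$ differ by at least $1/(8n)$. By Hoeffding's inequality, sorting the estimated scores identifies $[k-w]$, $I$ and $j$ with probability at least $1-\eta/(2n)$.

The oracle then compares each item of $I$ to $j$ a further $\lfloor T/(4w)\rfloor$ times. It selects $[k-w]$ together with the $w$ items of $I$ that win most often. For large $C_0$, each empirical winning frequency errs by $u/2$ or more with probability at most $\eta/4$. The number of mistakes is at most the number of such items. The expected loss is therefore at most $\eta/2+2w\cdot\eta/4\le\eta w$.

**Part (b).** Consider an algorithm that makes at most $B=c\,nT/(w\log(1/\eta))$ comparisons, and draw $J$ and $j$ uniformly and independently. Define

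$$F=\tfrac12\big(|J\setminus\widehat S_k|+|(I\setminus J)\cap\widehat S_k|\big).$$

Then $F\le w$, and $L_{k,k}\ge F$ on the instance $M^{J,j}$. If the algorithm is run on $M^0$, its output is independent of $J$. In that case $\mathbb E[F]=w/2$, and hence $\mathbb P[F\ge w/4]\ge1/3$.

Let $B_j$ be the expected number of comparisons between $j$ and $I$ under $M^0$. By the chain rule, the Kullback–Leibler divergence from the transcript law under $M^0$ to that under $M^{J,j}$ is at most $7u^2B_j$. There are at least $n/2$ choices of $j$, so the average divergence is at most $14u^2B/n=14C_0c$.

For small $c$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/12$. The average over the family of $\mathbb P[L_{k,k}\ge w/4]$ is therefore at least $1/3-1/12=1/4$. ∎

## 5 Discussion

Under SST, the worst-case value of knowing the comparison matrix is set by the tolerance. Finding a witness can cost as much as using it on $n$ items, while an algorithm that may make $h$ mistakes needs only witnesses that serve about $h$ items or more. This accounts for the ratio $n/(h+1)$.

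Several questions remain. The logarithmic factors in Theorem 1 have not been optimized. Theorem 3 shows that the remainder is necessary when it is at least comparable to the oracle's loss, but a smaller remainder may be possible when the oracle's loss is much larger. Finally, Kendall's tau is not of the form (1). It lies between half the footrule and the footrule [17], so Theorem 1(a) applies to it with $2\,\mathrm{OPT}_T$ in place of $\mathrm{OPT}_T$. We do not know whether this factor can be removed.
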